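\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PE}{{\rm PE}}
\newcommand{\vc}{{\rm vec}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{Optimal Convex Regularization for Matrix and Vector Predictors: Exact Risk, Lower Bounds, and Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression on an $m\times q$ matrix predictor and a vector predictor of length $p$ is usually fitted with a convex loss and two convex penalties, whose weights are found by a grid search. We ask how much these choices can gain. We consider Gaussian designs with $m\asymp q$ and sample size $n\ll mq$, where either $p\gg n$ or $p\ll n$. The interpolator minimizing $(\sqrt m+\sqrt q)\|B\|_*+\sqrt{2\log\max\{p/n,1\}}\,\|\gamma\|_1$ has no tuning parameter. We prove that, given an arbitrarily small fraction of extra samples, it predicts to first order as well as every estimator built from a symmetric convex loss and penalty. The competitor may be chosen with knowledge of the data and of the truth, and nothing is assumed about the coefficients or the noise level. We also determine the risk of the nuclear norm plus lasso estimator for other ratios of the two weights.
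\end{abstract}

\section{Introduction}\label{sec:intro}
Many studies record both a two dimensional array and a list of covariates for each subject, such as a brain image together with clinical measurements. Zhou and Li \cite{ZL} described such data by the model
\begin{equation}\label{model}
y_i=\langle X_i,B\rangle+\langle z_i,\gamma\rangle+\varepsilon_i,\quad i=1,\dots,n,
\end{equation}
with unknown $B\in\R^{m\times q}$ and $\gamma\in\R^p$, and independent $\mathcal N(0,\sigma^2)$ errors. Let $X$ and $Z$ have rows $\vc(X_i)^\intercal$ and $z_i^\intercal$. Lin, Zeng and Zhang \cite{LZZ} developed an algorithm for the general family of estimators
\begin{equation}\label{eq:general}
\min_{U\in\R^{m\times q},\,\beta\in\R^p}\ \ell\big(y-X\vc(U)-Z\beta\big)+\phi(U)+\psi(\beta),
\end{equation}
where $\ell$, $\phi$ and $\psi$ are convex. Their main example, called NL, has the squared loss, $\phi=\rho\|\cdot\|_*$ and $\psi=\lambda\|\cdot\|_1$.

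A user of \eqref{eq:general} has to choose three functions and at least two weights. In \cite{LZZ} the weights are selected on a $20\times20$ grid, with a validation set ten times the size of the training set. Their Appendix C.2 lists the selected values for a fused lasso variant on four shapes. With a common weight $\lambda$ for the vector penalties, $\rho$ ranges from $57.9$ to $585$, while $\lambda/\rho$ stays between $0.044$ and $0.060$. This suggests that most of the freedom may be idle. We therefore ask: \emph{is there a single member of \eqref{eq:general}, fixed in advance, that is as good as the best member for every $(B,\gamma,\sigma)$?} Some restriction is needed, since an arbitrary convex penalty can be centered at the truth. We compare with all members that treat the singular directions, the vector coordinates and the observations symmetrically.

In the literature, Negahban and Wainwright \cite{NW} and Cand\`es and Plan \cite{CP} bounded the error of nuclear norm estimators up to constant factors. Exact errors are known in the small noise limit \cite{OTH}, and when $n$ is proportional to the number of parameters \cite{TAH}. Outside the proportional regime, Defilippis et al.\ \cite{Def} predicted the risk of the lasso and of semidefinite matrix sensing from a heuristic use of state evolution, including ranges in which the penalty level does not matter. For minimum norm interpolators, Chinot, L\"offler and van de Geer \cite{CLG} gave bounds up to constants, and Wang, Donhauser and Yang \cite{WDY} proved that basis pursuit is consistent under noise for sufficiently sparse signals.

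Closest to our question, Celentano and Montanari \cite{CM} proved a lower bound for least squares with symmetric convex penalties on vectors. They work in the proportional regime with penalties that do not depend on the data. The best penalty there depends on the distribution of the unknown coefficients; see also \cite{HL}. Bellec \cite{Bel} obtained lower bounds for convex estimators from the principle that a penalty strong enough to suppress the noise must bias large signals. Traonmilin, Gribonval and Vaiter \cite{TGV} showed that the $\ell_1$ and nuclear norms are optimal for certain worst-case criteria based on restricted isometry. To our knowledge, no earlier result identifies one convex estimator that is optimal, constant included, for each individual signal.

We make three contributions. First, we determine the prediction error of NL for arbitrary $B$, $\gamma$ and $\sigma$ when $n\ll mq$. Below an explicit level it depends on $(\rho,\lambda)$ only through their ratio. Second, we prove a lower bound that holds simultaneously for all symmetric convex losses and penalties, so these may be selected after seeing the data. Third, we deduce that NL attains this bound at
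\[
\frac{\lambda}{\rho}=\frac{\sqrt{2\log\max\{p/n,1\}}}{\sqrt m+\sqrt q},\qquad \rho\downarrow0 .
\]

Section~\ref{sec:risk} treats NL, and Section~\ref{sec:lower} gives the lower bound and two applications. Section~\ref{sec:conclusion} concludes. Full proofs of the two theorems are in the appendices.

\vspace{2mm}
\noindent{\bf Notations and preliminaries.} We write $u_+=\max\{u,0\}$ and $u\wedge v=\min\{u,v\}$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\|\cdot\|$ is the Euclidean norm. For a matrix, $s_k(\cdot)$ is the $k$-th largest singular value. For a vector, it is the $k$-th largest absolute value of an entry. The sequence $s(\cdot)$ is called the spectrum. The mean squared error in predicting a new response is
\[
\PE(U,\beta):=\sigma^2+\|U-B\|_F^2+\|\beta-\gamma\|^2 .
\]
This is the square of the criterion RMSE-$y$ of \cite{LZZ} on an infinite test set. The abbreviation w.h.p.\ means with probability tending to one.

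\section{Risk Analysis}\label{sec:risk}
We use the design of the simulations in \cite{LZZ,ZL}. All dimensions and parameters may depend on $n$.

\begin{assumption}\label{assu}
The entries of $X$, $Z$ and $\varepsilon/\sigma$ are independent standard normal variables, and $B$, $\gamma$ and $\sigma>0$ are deterministic. For a constant $C_0$, as $n\to\infty$,
\[
m\le q\le C_0m,\qquad \frac{n}{mq}\to0,\qquad \frac pn\to0\ \text{ or }\ \frac pn\to\infty,\qquad \log(q+p)=o(\sqrt n).
\]
\end{assumption}

The case $p=0$ is allowed. Define
\[
\omega_1:=\sqrt m+\sqrt q,\qquad \omega_2:=\sqrt{2\log\max\{p/n,1\}},\qquad \kappa:=(mq)^{1/4}/\omega_1 .
\]
Note that $\kappa\le1/2$ and that $\kappa$ is bounded away from zero. We write NL as
\begin{equation}\label{eq:NL}
\min_{U,\beta}\ \tfrac12\|y-X\vc(U)-Z\beta\|^2+tP_a(U,\beta),\qquad
P_a(U,\beta):=a_1\omega_1\|U\|_*+a_2\omega_2\|\beta\|_1 .
\end{equation}
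Here $t\ge0$ is the overall level, and the fixed pair $a=(a_1,a_2)$ sets the ratio of the weights. We normalize it by $a_1\wedge a_2=1$, and take $a=(1,1)$ if $p/n\to0$. For $t=0$, problem \eqref{eq:NL} means minimizing $P_a$ subject to $y=X\vc(U)+Z\beta$.

The risk is expressed through the following functions of $b\ge0$, where $\theta\ge1$ and $\chi(0)=1$:
\[
\chi(b):=\sqrt{1+(b-\kappa^2/b)_+^2},\qquad
f_\theta(b):=b^2+(\chi(b)-\theta)_+^2-2b\chi'(b)(\chi(b)-\theta)_+ .
\]
In denoising at fixed rank, these are the known location of an outlying singular value \cite{BGN} and the loss of soft thresholding it \cite{GD}. If $m=q$, then $f_1(b)=b^2$ for $b\le\frac12$, and $f_1(b)=\frac32-\frac1b+\frac{3}{16b^2}$ otherwise.

\begin{proposition}\label{prop:f}
Let $\theta'\ge\theta\ge1$.
\begin{enumerate}
\item[(a)] $f_\theta$ is continuous and nondecreasing, $\frac14(b^2\wedge1)\le f_\theta(b)\le b^2$, and $f_\theta(\infty)=1-2\kappa^2+\theta^2$.
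\item[(b)] $0\le f_{\theta'}(b)-f_\theta(b)\le(\theta'^2-\theta^2)\mathbf 1\{b>\kappa\}$.
\item[(c)] The function $d_\theta:=(\chi-\theta)_+(\chi-b\chi')$ satisfies $0\le d_\theta\le f_\theta/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Where $\chi\le\theta$ we have $f_\theta=b^2$ and $d_\theta=0$. Suppose $\chi>\theta$, so that $b>\kappa$, and put $w=\kappa^2/b<\kappa$. Then $b+w\le\chi\le1+b-w$ and $b\chi'=(b^2-w^2)/\chi$. Hence
\[
\chi-1\le b\chi'\le b-w,\qquad \chi-b\chi'=(1-2\kappa^2+2w^2)/\chi\in(0,1].
\]
Part (b) follows from $\partial_\theta f_\theta=2(\theta-\chi+b\chi')$. Part (c) and the limit in (a) follow from $f_\theta-2d_\theta=b^2+\theta^2-\chi^2\ge0$. The display also gives $(b-\chi+\theta)^2\le f_\theta\le b^2$, and $\chi-\theta\le b/2$ when $b\le1$. It remains to check monotonicity. We have $f_\theta'=2b(\theta\chi''-3w^2/b^2)$ and
\[
b^2\chi\chi''=b^2+3w^2-(b\chi')^2\ge2w(b+w)\ge3w^2\chi ,
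\]
where the last step uses $w\chi\le w+\frac12(b-w)$.
\end{proof}

For $\tau>0$, let
\[
R_1(\tau;a):=\tau^2\omega_1^2\sum_{k=1}^m f_{a_1}\Big(\frac{s_k(B)}{\tau\omega_1}\Big),\qquad
R_2(\tau;a):=\sum_{j=1}^p\gamma_j^2\wedge(a_2\omega_2\tau)^2 .
\]
By Proposition~\ref{prop:f}, $(\sigma^2+R_1+R_2)/\tau^2$ decreases strictly from $\infty$ to $0$. So for each $N>0$ the equation
\begin{equation}\label{eq:fixed}
N\tau^2=\sigma^2+R_1(\tau;a)+R_2(\tau;a)
\end{equation}
has a unique positive root $\tau_a(N)$. Given $\delta$, we put $\tau_a^-:=\tau_a((1+\delta)n)$ and $\tau_a^+:=\tau_a((1-\delta)n)$.

The sequence of problems is called \emph{stable} if $\lim_{\delta\to0}\limsup_n\tau_a^+/\tau_a^-=1$. Stability holds whenever $n\tau_a(n)^2=O(\sigma^2)$, and in particular when $\|B\|_F^2+\|\gamma\|^2=O(\sigma^2)$. It can fail at the threshold of exact recovery, where a few more samples change the order of the error.

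\begin{theorem}\label{thm:risk}
Suppose Assumption~\ref{assu} holds, and fix $a$ and $\delta\in(0,1/4)$. Then w.h.p., for all $t\in[0,n\tau_a^-/3]$, every solution $(\widehat B,\hat\gamma)$ of \eqref{eq:NL} satisfies
\[
n(\tau_a^-)^2\le\PE(\widehat B,\hat\gamma)\le n(\tau_a^+)^2 .
\]
If the sequence is stable and $\tau=\tau_a(n)$, then uniformly over $t\in[0,n\tau/4]$,
\[
\|\widehat B-B\|_F^2=R_1(\tau;a)+o_P(n\tau^2),\qquad \|\hat\gamma-\gamma\|^2=R_2(\tau;a)+o_P(n\tau^2).
\]
\end{theorem}
\noindent\textbf{Sketch of proof.}
Gaussian comparison relates \eqref{eq:NL} to soft thresholding of $(B,\gamma)$ in noise of level $\tau$. The spectrum of the noise is flat near its upper edge, which is $\tau\omega_1$ for the matrix and $\tau\omega_2$ for the vector. A residual can therefore be fitted by spreading it over many edge directions. This costs penalty at a fixed rate and adds a negligible error. As a result, lowering $t$ changes the residual but leaves the effective thresholds at $a_1\tau\omega_1$ and $a_2\tau\omega_2$. Appendix~\ref{app:risk} gives the details.
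\hfill$\blacksquare$

\section{A Lower Bound for Symmetric Convex Estimators}\label{sec:lower}
By Proposition~\ref{prop:f}(b), the root $\tau_a$ is smallest at $a=(1,1)$, whatever the coefficients are. We drop the subscript for this choice, and denote by $(\widehat B^\star,\hat\gamma^\star)$ any solution of
\begin{equation}\label{eq:star}
\min_{U,\beta}\ \big\{\omega_1\|U\|_*+\omega_2\|\beta\|_1\ \big|\ y=X\vc(U)+Z\beta\big\}.
\end{equation}
We now compare it with a much larger class.

\begin{definition}
A \emph{symmetric convex estimator} is a minimizer of $\ell(y-X\vc(U)-Z\beta)+\Phi(U,\beta)$, where $\ell$ and $\Phi$ are proper convex functions with values in $(-\infty,\infty]$ such that
\begin{enumerate}
\item[(i)] $\ell(r)$ depends only on $s(r)$, and $\Phi(U,\beta)$ depends only on $(s(U),s(\beta))$;
\item[(ii)] the optimal value is finite and exceeds the trivial lower bound $\ell(0)+\Phi(0,0)$.
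\end{enumerate}
Both functions may depend in any way on $(y,X,Z,B,\gamma,\sigma)$.
\end{definition}

Condition (ii) excludes degenerate problems such as $\ell\equiv\Phi\equiv0$, for which the truth itself is a minimizer. The class contains the squared, square root, absolute and Huber losses, as well as \eqref{eq:star}. It allows every convex spectral penalty on the matrix, and the lasso, elastic net, SLOPE and OSCAR penalties on the vector. The penalty need not split into two terms.

\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{assu} holds, and fix $\delta\in(0,1/4)$. Then w.h.p.\ all symmetric convex estimators $(\widehat B,\hat\gamma)$ simultaneously satisfy
\[
\PE(\widehat B,\hat\gamma)>n(\tau^-)^2 .
\]
\end{theorem}
\noindent\textbf{Sketch of proof.}
A symmetric convex denoiser shrinks a large singular value at least as much as a small one. If it removes the many singular values at the edge of the noise, it must shrink the signal at least as much as soft thresholding at that edge. This is a form of Bellec's principle \cite{Bel}. We turn it into a statement that involves no loss and no penalty: for every point with too small an error, there is another point whose matrix, vector and residual spectra are all smaller in the sense of weak majorization. The first point then minimizes no symmetric convex objective. It suffices to check $e^{o(n)}$ classes of spectra, each of which fails with probability $e^{-cn}$. Appendix~\ref{app:lower} gives the details.
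\hfill$\blacksquare$

Together the two theorems answer the question of Section~\ref{sec:intro}. Let ${\rm OPT}_n$ be the infimum of $\PE$ over all symmetric convex estimators based on $n$ observations.

\begin{corollary}\label{cor}
Suppose Assumption~\ref{assu} holds, and fix $\epsilon>0$. The estimator \eqref{eq:star} computed from $\lfloor(1+\epsilon)n\rfloor$ observations satisfies
\[
\PE(\widehat B^\star,\hat\gamma^\star)\le(1+\epsilon)\,{\rm OPT}_n\quad\text{w.h.p.}
\]
If the sequence is stable, no extra observations are needed, and $\PE(\widehat B^\star,\hat\gamma^\star)/{\rm OPT}_n\to1$ in probability.
\end{corollary}
\begin{proof}
Let $n'=\lfloor(1+\epsilon)n\rfloor$, and choose $\delta$ with $(1-\delta)n'\ge(1+\delta)n$ for large $n$. Replacing $n$ by $n'$ does not increase $\omega_2$, so it does not increase the function $\tau(\cdot)$. Theorem~\ref{thm:risk} bounds the error by $n'\tau((1+\delta)n)^2$, and Theorem~\ref{thm:lower} gives the first claim. The second follows from the two theorems by letting $\delta\to0$.
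\end{proof}

\begin{remark}
The condition $n/(mq)\to0$ cannot be dropped. Suppose $p=0$, $B=0$ and $n/(mq)\to c\in(0,1)$. Every interpolator is at least as long as the one of least Euclidean norm, so its error is at least $(1-o_P(1))\sigma^2/(1-c)$. A large penalty gives the estimate zero and the error $\sigma^2$.
\end{remark}

\subsection{Application on Low Rank Coefficients and Two Dimensional Shapes}
We solve \eqref{eq:fixed} for the two kinds of matrix coefficient simulated in \cite{LZZ}. In both cases $p/n\to\infty$ and $\gamma$ has $k$ nonzero entries.

\emph{Low rank.} Let $B$ have rank $r$, and put $n_a:=r(m+q+a_1^2\omega_1^2)+ka_2^2\omega_2^2$. Suppose that $\limsup n_a/n<1$, and that $s_r(B)/\omega_1$ and $s_k(\gamma)/\omega_2$ are of larger order than $\sigma/\sqrt n$. For $\tau\asymp\sigma/\sqrt n$, Proposition~\ref{prop:f}(a) gives $R_1+R_2=(n_a+o(n))\tau^2$. The sequence is thus stable, and in the range of Theorem~\ref{thm:risk},
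\[
\PE(\widehat B,\hat\gamma)=(1+o_P(1))\,\frac{\sigma^2n}{n-n_a}.
\]
This has the form of the small noise formula of \cite{OTH}. Theorem~\ref{thm:lower} adds that no symmetric convex estimator improves on $n_{(1,1)}=2r(m+q+\sqrt{mq})+2k\log(p/n)$. If $rm$ and $k\omega_2^2$ are both of order $n$, every $a\ne(1,1)$ is strictly worse.

\emph{A triangle.} Let $B_{ij}=\mathbf 1\{j\le i\le l\}$ with $l\le m$ and $l\asymp m$. Let $\sigma$ be fixed and $n/m\to\infty$. The nonzero singular values are $s_j(B)=\big(2\sin\frac{(2j-1)\pi}{4l+2}\big)^{-1}$. They are $O(l/j)$, and asymptotic to $l/(\pi j)$ for $1\ll j\ll l$. Since $f_1(b)/b^2$ is the derivative of $(b^2-(\chi-1)^2)/b$, we have $\int_0^\infty f_1(1/u)\,du=2$. Dominated convergence then gives $R_1\sim2l\omega_1\tau/\pi$ for $\tau\asymp l\omega_1/n$. Suppose $\limsup k\omega_2^2/n<1$ and $s_k(\gamma)\gg l\omega_1\omega_2/n$. Then $R_2=k\omega_2^2\tau^2$, the term $\sigma^2$ is negligible, and the sequence is stable. We obtain
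\[
\|\widehat B^\star-B\|_F=(1+o_P(1))\,\frac{2l}{\pi}\cdot\frac{\sqrt m+\sqrt q}{\sqrt{n-2k\log(p/n)}} .
\]
Each strong vector coefficient thus costs the matrix estimate $2\log(p/n)$ observations.

\section{Conclusion and Discussion}\label{sec:conclusion}
Under Assumption~\ref{assu}, one estimator without tuning parameters is optimal to first order among all symmetric convex estimators, for every coefficient pair and noise level. In this regime, a first order gain within \eqref{eq:general} has to come from breaking the symmetry, as the fused and group penalties of \cite{LZZ} do.

The results have limits. They concern the prediction error including $\sigma^2$, so tuning may still affect the estimation error when that error is $o(\sigma^2)$. We give no rate of convergence and make no numerical claim at the dimensions used in \cite{LZZ}. The case $p\asymp n$, correlated designs, non-Gaussian noise and non-convex penalties are not covered.

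\appendix
\section{Preliminaries on Gaussian Comparison and Denoising}\label{app:prelim}
Dividing $(y,B,\gamma,\sigma,t)$ by a positive number divides the estimators and the roots of \eqref{eq:fixed} by that number. In each proof we use this to arrange $\tau_a(N)=1$ for some $N\le5n/4$. Proposition~\ref{prop:f}(a) then gives
\begin{equation}\label{eq:size}
\sigma^2+\sum_k s_k(B)^2\wedge\omega_1^2+\sum_j\gamma_j^2\wedge\omega_2^2\le5n ,
\end{equation}
which we assume from now on. Constants $C$ may depend on $C_0$, $a$ and $\delta$, but not on the small parameter $\epsilon$ used below.

Write $x=(U,\beta)$, $x_0=(B,\gamma)$ and $s(x)=(s(U),s(\beta))$. Let $g=(G,g')\in\R^{m\times q}\times\R^p$, $g_0\in\R$ and $\sqrt n\,h\in\R^n$ have independent standard normal entries. Define
\[
e(x):=\sqrt{\PE(x)/n},\qquad W(x):=\frac{\langle g,x-x_0\rangle+\sigma g_0}{n},\qquad \xi(x):=\frac{y-X\vc(U)-Z\beta}{n}.
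\]
The function $e$ is convex and $n^{-1/2}$-Lipschitz.

\begin{proposition}[Gaussian min-max theorem \cite{Gor,TOH}]\label{prop:gordon}
Let $S$ be a nonempty compact set of pairs $(x,r)$ with $r\in\R^n$, and let $F$ be a continuous function, both deterministic. Put
\[
A=\min_S\big\{\|\xi(x)-r\|+F(x)\big\},\qquad A'=\min_S\big\{(\|e(x)h-r\|-W(x))_++F(x)\big\}.
\]
Then $\PP(A<c)\le2\PP(A'\le c)$ for all $c$. If $S$ and $F$ are convex, then also $\PP(A>c)\le2\PP(A'>c)$.
\end{proposition}
These are inequalities (16) and (21) of \cite{TOH}, applied to the Gaussian matrix $[X,Z,\varepsilon/\sigma]$ with the norm written as a maximum over the unit ball. In the second one we have let the level decrease to $c$.

We next record the flatness of the edge. To the matrix block attach $(d,\omega,\underline\omega)=(m,\omega_1,\omega_1)$. If $p/n\to\infty$, attach $(d,\omega,\underline\omega)=(p,\omega_2,1)$ to the vector block. In each case there are integers $M\to\infty$ and a constant $c_0>0$ such that the spectrum of that block of $g$ satisfies
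\begin{equation}\label{eq:edge}
n/\underline\omega^2\ll M\ll d,\qquad s_{2M}\ge(1-o_P(1))\omega,\qquad s_{\lfloor d/2\rfloor}\ge c_0\underline\omega\ \text{ w.h.p.}
\end{equation}
For the matrix, any $M$ in this range works by the Marchenko--Pastur law, and moreover $\|G\|_2/\omega_1\to1$ \cite{BS}. For the vector take $M=\lceil n\omega_2\rceil$. Since $p=ne^{\omega_2^2/2}$, the number of entries above $(1-\epsilon)\omega_2$ is binomial with mean much larger than $M$.

The next statement is a growing rank form of \cite{BGN}; see \cite{Hua} for results of this type. We include a proof.

\begin{proposition}\label{prop:spike}
Let $D$ be a deterministic $m\times q$ matrix with $\|D\|_2=O(1)$ and $\|D\|_F^2=o(m)$, and let $Y=D+G/\omega_1$. Then $\max_k|\max\{s_k(Y),1\}-\chi(s_k(D))|\to0$ in probability.
\end{proposition}
\begin{proof}
Along a subsequence, $m/\omega_1^2\to c_1$ and $q/\omega_1^2\to c_2$. After removing the singular values of $D$ below a level that tends slowly to zero, we may take $D=D_0\oplus0$, with $D_0$ diagonal of order $r=o(m)$. Fix $z>1$. The number of singular values of $Y$ above $z$ equals the number of positive eigenvalues of $\left(\begin{smallmatrix}-zI&Y\\Y^\intercal&-zI\end{smallmatrix}\right)$. The principal submatrix formed from the lower right block $Y_{22}$ is w.h.p.\ negative definite with bounded inverse. So we may count the positive eigenvalues of its Schur complement instead.

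Condition on $Y_{22}$. By the Hanson--Wright inequality and a net of $9^{2r}$ unit vectors \cite{Ver}, the Schur complement is within $o_P(1)$, in spectral norm, of its conditional mean
\[
\begin{pmatrix}-\alpha_1I&D_0\\D_0&-\alpha_2I\end{pmatrix},\qquad
\begin{aligned}
\alpha_1&=z-z\omega_1^{-2}{\rm tr}(z^2I-Y_{22}^\intercal Y_{22})^{-1},\\
\alpha_2&=z-z\omega_1^{-2}{\rm tr}(z^2I-Y_{22}Y_{22}^\intercal)^{-1}.
\end{aligned}
\]
By the Marchenko--Pastur equation, the limits of $\alpha_1$ and $\alpha_2$ are positive and satisfy $z=\alpha_1+c_2/\alpha_2=\alpha_2+c_1/\alpha_1$. So $b=\sqrt{\alpha_1\alpha_2}$ solves $z^2=1+(b-\kappa^2/b)^2$ in the limit. Continuity from $z=\infty$ shows that $b>\kappa$, and hence $\chi(b)=z$. The positive eigenvalues of the displayed matrix correspond to the entries of $D_0$ above $b$. Applying this on a fine finite grid of values of $z$ proves the claim.
\end{proof}

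For $\theta=(\theta_1,\theta_2)$, let $x^\theta=(U^\theta,\beta^\theta):={\rm Prox}_{P_\theta}(x_0+g)$. It is obtained by soft thresholding the two spectra of $x_0+g$ at $\theta_1\omega_1$ and $\theta_2\omega_2$.

\begin{proposition}\label{prop:denoise}
Fix $\theta_1,\theta_2>1$.
\begin{enumerate}
\item[(a)] $\|U^\theta-B\|_F^2=R_1(1;\theta)+o_P(n)$ and $\|\beta^\theta-\gamma\|^2=R_2(1;\theta)+o_P(n)$.
\item[(b)] Each of $W(x^\theta)$, $\omega_1\|U^\theta\|_*/n$ and $\omega_2\|\beta^\theta\|_1/n$ is within $o_P(1)$ of a deterministic sequence, and $-o_P(1)\le W(x^\theta)\le\frac12e(x^\theta)^2+o_P(1)$.
\item[(c)] W.h.p., $\omega_1^2\,{\rm rank}(U^\theta)+\omega_2^2\|\beta^\theta\|_0\le Cn$, with $C$ independent of $\theta$. Moreover, $\sum_j(|g_j'|-\theta_2\omega_2)_+^2=o_P(n)$.
\end{enumerate}
\end{proposition}
\begin{proof}
The term $\sigma g_0/n$ is $o_P(1)$, so we treat the two blocks separately.

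\emph{The vector block.} Let $\bar\beta$ be $\gamma$ soft thresholded at $\theta_2\omega_2$. Then $\|\bar\beta-\gamma\|^2=R_2(1;\theta)=O(n)$. If $p/n\to0$, let $I=\{1,\dots,p\}$. Otherwise put $\eta=(\theta_2-1)/2$ and
\[
I=\{j:|\gamma_j|>\eta\omega_2\}\cup\{j:|g_j'|>(1+\eta)\omega_2\}.
\]
The first set has $o(n)$ elements by \eqref{eq:size}. The second contributes $O(p\omega_2e^{-(1+\eta)^2\omega_2^2/2})=o(n)$ to $\mathbb E\|g_I'\|^2$. So $\|g_I'\|^2=o_P(n)$ in both cases.

Both $\beta^\theta$ and $\bar\beta$ vanish outside $I$, and $|\beta^\theta_j-\bar\beta_j|\le|g_j'|$. This gives (a) and $\langle g',\beta^\theta-\gamma\rangle=o_P(n)$. An index in either support has $|\gamma_j|>\omega_2/2$ or $|g_j'|>\omega_2/2$. Hence $\omega_2^2$ times the size of either support is at most $20n+4\|g'_I\|^2$. This gives (c), and also $\omega_2\|\beta^\theta-\bar\beta\|_1=o_P(n)$.

\emph{The matrix block.} Divide $B$, $G$ and $U^\theta$ by $\omega_1$, write $\theta$ for $\theta_1$, and put $K=n/\omega_1^2=o(m)$. We may take $B$ diagonal with entries $b_1\ge b_2\ge\dots\ge0$, so that $\sum b_k^2\wedge1\le5K$. For $0<\nu<\theta$, let
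\begin{align}
F(\nu,\theta)&:=\max_U\big\{\nu\langle G,U-B\rangle-\tfrac12\|U-B\|_F^2-\theta(\|U\|_*-\|B\|_*)\big\}\label{eq:F1}\\
&=\tfrac12\sum_k(s_k(B+\nu G)-\theta)_+^2-\tfrac12\|B\|_F^2-\nu\langle G,B\rangle+\theta\|B\|_*\label{eq:F2}\\
&=\min_{\|V\|_2\le\theta}\Big\{\tfrac12\|\nu G-V\|_F^2+\sum_kb_k(\theta-V_{kk})\Big\}.\label{eq:F3}
\end{align}
We claim that
\begin{equation}\label{eq:Fbar}
F=\bar F+o_P(K),\qquad \bar F:=\sum_kE(b_k),\qquad E(b):=\tfrac12(\nu\chi(b/\nu)-\theta)_+^2-\tfrac12b^2+\theta b .
\end{equation}
If $b_1$ is bounded, this follows from \eqref{eq:F2} and Proposition~\ref{prop:spike}. Indeed, w.h.p.\ only the $O(K)$ indices with $b_k>\kappa\nu$ contribute to the first sum, and $\langle G,B\rangle=O_P(K/\sqrt n)$.

In general, let $F_L$ be the value obtained when each $b_k$ is replaced by $b_k\wedge L$, where $L\ge1$. Let $V$ attain it in \eqref{eq:F3}, and let $r\le5K$ be the number of $b_k>L$. Form $V'$ by replacing the first $r$ rows and columns of $V$ with those of $\theta I_r\oplus0$. Then $\|V'\|_2\le\theta$. Put
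\[
\Sigma=\sum_{k\le r}(\theta-V_{kk}),\qquad \Delta=\tfrac12\|\nu G-V'\|_F^2-\tfrac12\|\nu G-V\|_F^2 .
\]
Formula \eqref{eq:F3} gives $F_L\le F\le F_L+\Delta$, and the optimality of $V$ gives $L\Sigma\le\Delta$. The rows and columns of $V$ have length at most $\theta$, so $\|V-V'\|_F^2\le4\theta\Sigma$. Also $V-V'$ has rank at most $2r$, and $\|\nu G\|_2\le\theta$ w.h.p. Therefore
\[
\Delta\le\langle\nu G-V',V-V'\rangle\le2\theta\sqrt{2r}\sqrt{4\theta\Delta/L},
\]
that is, $\Delta\le32\theta^3r/L$. Since $E(b)-E(L)=O(1/L)$ for $b\ge L$, letting $L\to\infty$ proves \eqref{eq:Fbar}.

By \eqref{eq:F1}, $F$ is convex, and $(\langle G,U^\theta-B\rangle,\|B\|_*-\|U^\theta\|_*)$ is a subgradient at $(1,\theta)$. Near that point, the gradient of $E(b)$ in $(\nu,\theta)$ is constant if $b\le\kappa/2$. For other $b$ it is Lipschitz uniformly in $b$, because $(\nu\chi(b/\nu))^2=b^2+(1-2\kappa^2)\nu^2+\kappa^4\nu^4/b^2$ when $b>\kappa\nu$. So $\nabla\bar F$ is $O(K)$-Lipschitz. Applying \eqref{eq:Fbar} to difference quotients shows that the subgradient equals $\nabla\bar F(1,\theta)+o_P(K)$. In particular,
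\[
\langle G,U^\theta-B\rangle=\sum_kd_\theta(b_k)+o_P(K).
\]
Substituting in \eqref{eq:F1} gives
\[
\|U^\theta-B\|_F^2=2(\partial_\nu\bar F+\theta\partial_\theta\bar F-\bar F)+o_P(K)=\sum_kf_\theta(b_k)+o_P(K).
\]
With Proposition~\ref{prop:f}(c), this proves (a) and (b). Finally, delete from $B$ the at most $5K/\kappa^2$ entries above $\kappa$. By Proposition~\ref{prop:spike}, the remaining matrix plus $G$ has spectral norm below $\theta$ w.h.p. Hence ${\rm rank}(U^\theta)\le5K/\kappa^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:risk}}\label{app:risk}
Normalize $\tau_a(\bar e^2n)=1$, where $\bar e^2$ is one of $1-\delta$, $1$ and $1+\delta$. In each case the levels under consideration satisfy $t\le n/3$. Define
\begin{gather*}
\pi(x):=n^{-1/2}\big(\sigma,\|U-B\|_F,\|\beta-\gamma\|\big),\qquad
\bar\pi:=n^{-1/2}\big(\sigma,\sqrt{R_1(1;a)},\sqrt{R_2(1;a)}\big),\\
Q(x):=\|\pi(x)-\bar\pi\|^2-(1-e(x))^2+(1-\bar e)^2 .
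\end{gather*}
Then $\|\pi(x)\|=e(x)$ and $\|\bar\pi\|=\bar e$. Fix a small $\epsilon>0$, and put $\theta=(1+\epsilon)a$, $P=P_\theta/n$ and $H=e-W+P$. By Propositions~\ref{prop:f}(b) and \ref{prop:denoise}, $\|\pi(x^\theta)-\bar\pi\|\le C\sqrt\epsilon$ w.h.p. Moreover $H(x^\theta)=\bar H+o_P(1)$ for a deterministic sequence $\bar H$.

First, we bound the objective from below. The point $x^\theta$ minimizes the $\frac1n$-strongly convex function $\frac12e^2-W+P$. Since $e=\frac12e^2+\frac12-\frac12(1-e)^2$, we have
\[
2H(x)-2H(x^\theta)\ge\tfrac1n\|x-x^\theta\|^2-(1-e(x))^2+(1-e(x^\theta))^2\ge Q(x)-C\sqrt\epsilon
\]
whenever $e(x)\le2$. Apply Proposition~\ref{prop:gordon} with $S=\{e\le2\}\times\{0\}$ and $F=P-\frac12Q$. As $\|h\|\to1$, w.h.p.
\begin{equation}\label{eq:low}
\|\xi(x)\|+P(x)\ge\bar H+\tfrac12Q(x)-C\sqrt\epsilon\qquad\text{for all $x$ with }e(x)\le2 .
\end{equation}

Second, we construct competitors. Fix $w\in[0,1/3]$ and let $u=e(x^\theta)-W(x^\theta)-w+\epsilon$. By Proposition~\ref{prop:denoise}(b), $u\in[0,2]$ w.h.p. Choose a block with $a_i=1$ and $\omega_i>0$. Let $z$ be $un/(M\omega_i)$ times the sum of the $M$ leading unit directions of $g$ in that block. These directions are rank one matrices or signed coordinate vectors. By \eqref{eq:edge},
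\[
\langle g,z\rangle/n\ge u-o_P(1),\qquad P(z)=(1+\epsilon)u,\qquad \|z\|^2=\frac{u^2n^2}{M\omega_i^2}=o_P(n).
\]
So w.h.p.\ the point $x^\theta+z$ satisfies $e\|h\|-W\le w$ and lies in the deterministic convex set
\[
S_w:=\{x: e(x)\le\bar e+C\sqrt\epsilon,\ P(x)\le\bar H-w+4\epsilon\}.
\]
By Proposition~\ref{prop:gordon}, w.h.p.\ there is $x_w\in S_w$ with $\|\xi(x_w)\|\le w$. This holds simultaneously for the finitely many multiples $w$ of $\epsilon$ in $[0,1/3]$, including $w=0$.

Finally, let $\bar t=t/((1+\epsilon)n)$, and let $w$ be the largest multiple of $\epsilon$ not exceeding $\bar t$. Problem \eqref{eq:NL} is equivalent to minimizing $\|\xi\|^2/(2\bar t)+P$. When $\bar t=0$, the first term is read as the constraint $\xi=0$. At $x_w$ this objective is at most $\bar H-\bar t/2+5\epsilon$, and everywhere it is at least $\|\xi\|+P-\bar t/2$. Let $\hat x$ be any minimizer. By convexity and \eqref{eq:low}, every point $x$ of the segment $[x_w,\hat x]$ with $e(x)\le2$ satisfies $Q(x)\le C\sqrt\epsilon$. We now take $\epsilon$ small.
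\begin{itemize}
\item If $\bar e^2=1-\delta$, then $e(x_w)<1$, and $Q\ge2(1-\bar e)^2$ on $\{e=1\}$. The segment cannot reach this set, so $e(\hat x)<1$.
\item If $\bar e^2=1+\delta$, then $Q\ge2(1-\bar e)^2$ on $\{e\le1\}$. So $e(\hat x)>1$.
\item If $\bar e=1$ and the sequence is stable, the two cases above give $e(\hat x)=1+o_P(1)$ uniformly over $t\le n/4$. So $\|\pi(\hat x)-\bar\pi\|^2\le C\sqrt\epsilon+o_P(1)$ for every small $\epsilon$.
\end{itemize}
These are the three assertions of the theorem.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Normalize $\tau^-=1$. For a spectrum $\mu$, let $\cC(\mu)$ be the convex hull of $\{x:s(x)=\mu\}$. We use the same notation for residual vectors. A point lies in $\cC(\mu)$ exactly when, in each block, the partial sums of its spectrum do not exceed those of $\mu$ \cite{Bha}. In particular, $\cC$ is monotone, and $\alpha\cC(\mu_1)+(1-\alpha)\cC(\mu_2)\subseteq\cC(\alpha\mu_1+(1-\alpha)\mu_2)$ for $\alpha\in[0,1]$.

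We prove that w.h.p., for every $x$ with $e(x)\le1$, there are $\tilde x$ and $\alpha\in(0,1)$ with
\begin{equation}\label{eq:dom}
\tilde x\in\alpha\,\cC(s(x)),\qquad \xi(\tilde x)\in\alpha\,\cC(s(\xi(x))).
\end{equation}
This implies the theorem. Indeed, if a symmetric convex objective has the finite value $O$ at $x$, then its value at $\tilde x$ is at most $\alpha O+(1-\alpha)(\ell(0)+\Phi(0,0))$. By condition (ii), $x$ cannot be a minimizer.

\medskip\noindent\textbf{Step 1: projections.} Let $c=\delta/4$. We show that w.h.p., for every $\mu$, the projection $x_1$ of $x_0+g$ onto $\cC(\mu)$ satisfies
\begin{equation}\label{eq:barrier}
e(x_1)\ge1+c\qquad\text{or}\qquad W(x_1)\ge5 .
\end{equation}
Suppose that both fail. Write $x_0+g=\sum v_ku_k$, where the sum runs over both blocks, $v$ is the spectrum, and the $u_k$ are the corresponding orthonormal directions. The projection, and the identity minus the projection, are proximal mappings of symmetric convex functions. Hence $x_1=\sum\eta_ku_k$, where $\eta$ and $v-\eta$ are nonnegative and nonincreasing in each block; see \cite{Lew} or \cite[Proposition 1]{ZL}.

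Take $\theta_1=\theta_2=\theta=1+\epsilon$, and write $x_1-x^\theta=\sum\zeta_ku_k$. Let $\omega$ denote $\omega_1$ or $\omega_2$ according to the block. Then $\zeta_k=(v_k\wedge\theta\omega)-(v_k-\eta_k)$. By Proposition~\ref{prop:denoise}, $\|\zeta\|^2\le Cn$ and
\[
\sum_k\zeta_k(v_k\wedge\theta\omega)=n\big(W(x_1)-W(x^\theta)\big)+\langle x_0-x^\theta,x_1-x^\theta\rangle\le Cn .
\]
A negative $\zeta_k$ requires $v_k>\theta\omega$. By Proposition~\ref{prop:denoise}(c) and the Cauchy--Schwarz inequality, these terms total at least $-Cn$. Thus
\begin{equation}\label{eq:budget}
\sum_k(\zeta_k)_+(v_k\wedge\theta\omega)\le Cn .
\end{equation}

We deduce that $\|\zeta_+\|^2\le C\epsilon n$. In a block with $\omega=0$ we have $\zeta_+=0$, so consider a block covered by \eqref{eq:edge}. There $s_M(x_0)=o(\underline\omega)$ by \eqref{eq:size}. Weyl's inequality $v_k\ge s_{2k-1}(g)-s_k(x_0)$ then gives
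\[
v_M\ge(1-o_P(1))\omega,\qquad v_{\lfloor d/4\rfloor}\ge c_0\underline\omega/2 .
\]
Let $k\ge M$. By Proposition~\ref{prop:denoise}(c), at least $k/5$ indices $j\le k/4$ have $v_j\le\theta\omega$, and each of them has $\zeta_j=\eta_j\ge\eta_k$. So \eqref{eq:budget} gives $\eta_k\le Cn/(k\underline\omega)$. Consequently $\sum_{k\ge M}(\zeta_k)_+^2\le\sum_{k\ge M}\eta_k^2=o(n)$ and $\eta_M=o(\omega)$. For $k\le M$, monotonicity gives $v_k-\eta_k\ge v_M-\eta_M\ge(1-o_P(1))\omega$. Hence $(\zeta_k)_+\le2\epsilon(v_k\wedge\theta\omega)$, and \eqref{eq:budget} gives $\sum_{k\le M}(\zeta_k)_+^2\le C\epsilon n$.

Now let $x_2=x_1-\sum(\zeta_k)_+u_k$. If $\zeta_k<0$, then $\langle x^\theta-x_0,u_k\rangle=\langle g,u_k\rangle-\theta\omega$. Therefore
\[
\|x_2-x_0\|^2-\|x^\theta-x_0\|^2=\sum_{\zeta_k<0}\big[\zeta_k^2+2\zeta_k(\langle g,u_k\rangle-\theta\omega)\big]\ge-\sum_k(\langle g,u_k\rangle-\theta\omega)_+^2 .
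\]
The last sum is $o_P(n)$, by $\|G\|_2\le\theta\omega_1$ and Proposition~\ref{prop:denoise}(c). By Propositions~\ref{prop:f}(b) and \ref{prop:denoise}(a), $e(x^\theta)^2\ge1+\delta-o_P(1)$. So $e(x_1)\ge\sqrt{1+\delta}-C\sqrt\epsilon>1+c$ for small $\epsilon$, a contradiction. None of the events used depends on $\mu$, which proves \eqref{eq:barrier}.

\medskip\noindent\textbf{Step 2: improving a point.} On the same event, for every $\mu$ and every $x\in\cC(\mu)$ with $e(x)\le1+c/2$, there is $x'\in\cC(\mu)$ with $e(x')\le2$ and
\begin{equation}\label{eq:improve}
W(x')\ge5\qquad\text{or}\qquad W(x')-W(x)\ge|e(x')-e(x)|+c^2/2 .
\end{equation}
If $e(x_1)<1+c$, take $x'=x_1$. Otherwise take $x'\in[x,x_1]$ with $e(x')=1+c$. The $\frac1n$-strongly convex function $\frac12e^2-W$ is minimized over $\cC(\mu)$ at $x_1$, and hence over $[x,x']$ at $x'$. Writing $e=e(x)$ and $e'=e(x')$, we get
\[
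W(x')-W(x)\ge\tfrac12(e'^2-e^2)+\tfrac12(e'-e)^2=(1+c)(e'-e).
\]
Since $e'-e\ge c/2$, this gives \eqref{eq:improve}.

\medskip\noindent\textbf{Step 3: labels.} Fix a new small $\epsilon$ with $1/\epsilon$ an integer. If $p\ge1$ and $p/n\to0$, use $\omega=\sqrt{n/p}$ for the vector block from here on. Then $\omega\to\infty$ in each block. If $e(x)\le1$, Mirsky's inequality and \eqref{eq:size} give
\begin{equation}\label{eq:spec}
\|s(x)-s(x_0)\|^2\le n,\qquad \|s(x)\wedge\omega\|^2\le Cn .
\end{equation}
To \emph{round} a nonnegative number is to replace it by the largest grid point strictly below it, or by zero if there is none. For each block of $s(x)$, use the grid
\[
\{\omega(1+\epsilon)^{-j}:0\le j\le J\}\cup\{\omega(1+j\epsilon):j\ge1\},
\]
where $J$ is the least integer with $\omega(1+\epsilon)^{-J}\le1/(mq+p)$. For $r\in\R^n$, use the grid $\{j\epsilon/\sqrt n:1\le j\le\epsilon^{-2}\}$. The \emph{label} of a pair $(x,r)$ with $e(x)\le1$ is the pair $(\mu,\mu')$ of its rounded spectra. Because rounding is strict, $\mu\le\alpha s(x)$ and $\mu'\le\alpha s(r)$ for some $\alpha<1$.

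There are $e^{o(n)}$ labels. The sequence $\mu'$ is determined by $\epsilon^{-2}$ multiplicities. In each block, the entries of $\mu$ that are at most $\omega$ are determined by $J+2$ multiplicities. These have $\exp(O(\log^2(q+p)))=e^{o(n)}$ possible values. By \eqref{eq:spec}, at most $K'=Cn/\omega^2=o(n)$ entries exceed $\omega$. Their grid indices differ from the fixed integers $\lfloor(s_k(x_0)-\omega)/(\epsilon\omega)\rfloor$ by a total of at most $2K'+\sqrt{K'n}/(\epsilon\omega)=o(n)$. This again leaves $e^{o(n)}$ possibilities.

For a label, let $\mu^+=\mu+\epsilon(\mu\wedge\omega)$. Every $x$ with this label is within $(mq+p)^{-1/2}$ of $\cC(\mu^+)$, as one sees by deleting the entries that were rounded to zero. Let $x^\circ$ be the deterministic point with the ordered directions of $x_0$ and the spectrum $(\mu-\omega)_+$. Since $0\le s(x)-(\mu-\omega)_+\le2(s(x)\wedge\omega)$, the bounds \eqref{eq:spec} give $e(x^\circ)\le C$. The identity $\mu^++\epsilon(\mu-\omega)_+=(1+\epsilon)\mu$ gives
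\begin{equation}\label{eq:shrink}
\frac{x'+\epsilon x^\circ}{1+\epsilon}\in\cC(\mu)\qquad\text{for all }x'\in\cC(\mu^+).
\end{equation}

\medskip\noindent\textbf{Step 4: transfer to the regression problem.} Choose a deterministic $L_n$ such that w.h.p.\ $\|\xi(x)\|\le L_n$ on $\{e\le1\}$. Fix a label that occurs among the pairs with $\|r\|\le L_n$, and let $S$ be the closure of the set of such pairs with this label. Put
\[
S':=\big(\cC(\mu)\cap\{e\le3\}\big)\times\cC(\mu'),\qquad \Gamma(x,r):=\|e(x)h-r\|-W(x).
\]
We claim that, for small $\epsilon$, with probability $1-o(1)$ uniformly over labels,
\begin{equation}\label{eq:gap}
\min_{S'}\Gamma\le\max\Big\{\min_S\Gamma-c^2/4,\ -1\Big\}.
\end{equation}
Let ${\rm clip}$ truncate each coordinate at $\pm1/(\epsilon\sqrt n)$. With the stated probability, the event of Step 1 holds and
\[
\|g\|^2\le4(mq+p),\qquad \big|\|h\|-1\big|\le\epsilon,\qquad \|h-{\rm clip}(h)\|\le\epsilon,\qquad |W(x^\circ)|\le1 .
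\]
Take $(x,r)$ with the given label. Moving $x$ into $\cC(\mu^+)$ changes $e$ and $W$ by $o(1)$. Apply Step 2 to the moved point to get $x'$, and let $x''$ be the point in \eqref{eq:shrink}. Then
\[
|e(x'')-e(x')|\le C\epsilon,\qquad W(x'')\ge(W(x')\wedge5)-C\epsilon .
\]
Rounding the absolute values of the coordinates of $r$ gives $r''\in\cC(\mu')$ with $\|r''-{\rm clip}(r)\|\le\epsilon$. Since clipping is nonexpansive and $e(x)\le1$, we have $\|e(x)h-r''\|\le\|e(x)h-r\|+2\epsilon$. If $W(x')\ge5$, then $\Gamma(x'',0)\le-1$. Otherwise \eqref{eq:improve} gives $\Gamma(x'',r'')\le\Gamma(x,r)-c^2/2+C\epsilon$. This proves \eqref{eq:gap}.

Both minima in \eqref{eq:gap} are $C/\sqrt n$-Lipschitz functions of the standard normal vector $(g,g_0,\sqrt n\,h)$. We use Gaussian concentration in two cases, with a constant $c'>0$ that does not depend on the label.
\begin{itemize}
\item Suppose the median of $\min_S\Gamma$ is at least $c^2/8$. Then $\PP(\min_S\Gamma\le c^2/16)\le e^{-c'n}$. By Proposition~\ref{prop:gordon}, except with probability $2e^{-c'n}$, no pair $(x,\xi(x))$ lies in $S$.
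\item Otherwise, \eqref{eq:gap} gives $\PP(\min_{S'}\Gamma\le-c^2/8)\ge1/3$, and so $\PP(\min_{S'}\Gamma>0)\le e^{-c'n}$ for large $n$. The set $S'$ is convex. By Proposition~\ref{prop:gordon}, except with probability $2e^{-c'n}$, some pair $(\tilde x,\xi(\tilde x))$ lies in $S'$.
\end{itemize}
Take a union bound over the $e^{o(n)}$ labels. W.h.p., whenever $e(x)\le1$, the label of $(x,\xi(x))$ falls under the second case. The corresponding point $\tilde x$ satisfies \eqref{eq:dom}.
\hfill$\blacksquare$

\end{document}
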